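# A SHORT PROOF OF THE RATES AND THE OPTIMAL ALLOCATION ON THE SWITCHING SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we give an elementary proof of the rate and allocation theorem of Anonymous (2026) for learning a control policy from an exact expert. In $n$ state dimensions, the theorem bounds the cost-sensitive loss from below by order $N^{-2/n}$ for $N$ uniform labels and by order $N^{-2/(n-1)}$ for $N$ adaptive queries. It also divides the budget of a bisection learner optimally among the switching surfaces. The original proof imports two information-theoretic minimax theorems. We replace both by one pairing argument, in which a bump of the surface that no query has detected is flipped without changing the learner's output. The two rates are two ways of counting detected bumps, and the allocation follows from a tangent-line inequality. No external result is used. The active lower bound has no logarithmic factor and holds when the expert returns the full advantage row.

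## 1 INTRODUCTION

A feedback law over a finite input grid is a classifier, and its decision boundary is the switching set. When each training example requires an optimal control solve, the basic question is how many examples are needed and how they should be spread over this set. Anonymous (2026, Theorem 3) answers it for Lipschitz surfaces on which the cost of the wrong input grows linearly with the distance. The upper bound has a short proof. The difficulty lies in the two lower bounds, which are taken from Willett et al. (2005) and Castro & Nowak (2008) and then converted from the zero-one error to the cost-sensitive loss.

Take a switching curve in the plane as an example. Cut it into $p$ pieces and bend each piece up or down by a height of order $1/p$, according to a fair coin. If no query detects the direction of a piece, the learner must guess it. It then errs on an area of order $p^{-2}$ at a cost of order $p^{-1}$ per unit area, so half the pieces together cost order $p^{-2}$. An adaptive query detects at most one piece, which allows $p\asymp N$. A uniform label detects a piece with probability of order $1/p$, which allows $p\asymp\sqrt N$. The losses are $N^{-2}$ and $N^{-1}$. We make this argument exact in every dimension.

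- **Lower bounds** (Lemma 1). One family of instances and one pairing give both rates, directly in the cost-sensitive loss. The proof needs no packing code, divergence between distributions, testing inequality or conversion between losses.
- **Upper bound and allocation** (Theorem 2). We keep the original bisection argument and verify the allocation in one line.

Random signs on disjoint bumps are a classical device, due to Bakhvalov (1959) and Assouad (1983). Our contribution is to show that its most elementary form suffices for both lower bounds of this theorem.

## 2 Problem Statement

**Instances and loss.** Let $n\ge2$, $d=n-1$ and $s=2/d$. An instance consists of a compact state space $\mathcal X\subset\mathbb R^n$, a finite set of at least two inputs, an advantage $A^*(x,u)\ge0$, and an optimal policy $\pi^*$ with $A^*(x,\pi^*(x))=0$. The loss of a policy $\hat\pi$ is

$$\mathcal L(\hat\pi)=\int_{\mathcal X}A^*(x,\hat\pi(x))\,dx .$$

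We take $\mathcal X$ to have volume one, as the constants of the original theorem do. For another volume, the mean loss is this integral divided by that volume. All maps are assumed measurable.

**Learners.** A passive learner receives the labels $\pi^*(x)$ at $N$ independent uniform states. An active learner chooses at most $N$ states, each in the light of the earlier answers. Both may be randomised.

## 3 Label Complexity and Allocation

We state the assumptions, construct the hard instances and then give the theorem. All proofs are collected in Appendix A.

**Assumptions.** The following are the conditions of Anonymous (2026).

- (A1) (*Boundary fragments.*) The switching set of $\pi^*$ consists of $m$ surfaces. In its own orthonormal coordinates $(z,y)\in\mathbb R^d\times\mathbb R$, surface $i$ is the graph of an $L$-Lipschitz function $f_i$ over a compact base $D_i$ of measure $|D_i|>0$. The tubes $T_i=\{z\in D_i,\ |y-f_i(z)|<\delta_0\}\subset\mathcal X$ are disjoint. Within $T_i$ the optimal input is $a_i$ under the graph and $b_i$ over it.
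- (A2) (*Linear cost growth.*) On $T_i$, the wrong one of $a_i,b_i$ has advantage between $g_i^-|y-f_i(z)|$ and $g_i^+|y-f_i(z)|$. Every third input has advantage at least $\Delta_0$.
- (A3) (*Exact expert.*) The answer to an active query $x$ is the label $\pi^*(x)$ together with the row $A^*(x,\cdot)$.
- (A4) (*Learner class.*) On $T_i$ the learned policy switches from $a_i$ to $b_i$ at an estimate $\hat f_i$. Off the tubes it equals $\pi^*$.

Write $e_i=\hat f_i-f_i$. The class $\mathcal F$ consists of the instances satisfying (A1) and (A2) for given $n,m$ and positive $L,\delta_0,\Delta_0$, $g_i^-\le g_i^+$.

Bisection needs an interval to start from. We therefore give the learner $\mathcal X$, the coordinates, the bases, the inputs $a_i,b_i$ and, for each $z\in D_i$, a *bracket*. This is a vertical interval inside $T_i$ that contains $f_i(z)$, so its length is at most $2\delta_0$. The lower bounds hold even with this information, and they do not require (A4).

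**The hard instances.** Start from any member of $\mathcal F$ in which the first surface has room to move. By this we mean that $f_1$ is $L/2$-Lipschitz and that, for some cube $Q\subset D_1$ of side $\ell\le\delta_0/L$, the set

$$W=\{(z,y): z\in Q,\ |t|<\delta_0+L\ell\},\qquad t:=y-f_1(z),$$

lies in $\mathcal X$ and misses the other tubes.

Such a member exists. Take the box $[0,R]^d\times[0,4m\delta_0]$ of volume one, the flat surfaces $f_i\equiv(4i-2)\delta_0$ with alternating inputs, and $\ell=\min\{R,\delta_0/L\}$. Give the wrong one of $a_i,b_i$ on $T_i$ the advantage $g_i^-|y-f_i|$, and every other non-optimal choice the advantage $\Delta_0$.

For an integer $p\ge1$, cut $Q$ into $p^d$ open cubes $Q_j$ of side $\ell/p$. For signs $\omega\in\{-1,1\}^{p^d}$ put

$$\varphi_\omega(z)=\omega_j\,\tfrac L2\operatorname{dist}(z,\partial Q_j)\quad\text{on }Q_j,\qquad \varphi_\omega=0\quad\text{elsewhere}.$$

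Then $|\varphi_\omega|\le h:=L\ell/(4p)\le\delta_0/4$. Splitting a segment at the faces of the cubes shows that $\varphi_\omega$ is $L/2$-Lipschitz.

Let $g=g_1^-$. Instance $\omega$ agrees with the starting instance outside $W$. On $W$ its optimal input is $a_1$ if $t\le\varphi_\omega(z)$ and $b_1$ otherwise. The other of these two inputs has advantage $g|t-\varphi_\omega(z)|$, and every third input has advantage $\Delta_0+g\delta_0$.

The first surface is now the $L$-Lipschitz graph $f_1+\varphi_\omega$, and its tube over $Q$ stays in $W$. Hence every instance $\omega$ belongs to $\mathcal F$. The intervals of radius $\delta_0/2$ about the starting surfaces are brackets for all $\omega$ at once, so the learner's initial information does not depend on $\omega$.

Flipping $\omega_j$ changes no answer outside the set

$$S_j=\begin{cases}\{x\in W: z\in Q_j\}&\text{if rows are returned},\\ \{x\in W: z\in Q_j,\ |t|\le h\}&\text{if only labels are returned.}\end{cases}\tag{1}$$

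These sets are disjoint. Let $H$ be the number of them that receive a query.

**Lemma 1 (Undetected bumps).** *Let $\omega$ be uniform and independent of the learner's randomness. If $\mathbb E H\le p^d/2$, then*

$$\mathbb E\,\mathcal L(\hat\pi)\ge c_0\,p^{-2},\qquad c_0=2^{-(n+8)}g\,L^2\ell^{\,n+1}.$$

**Theorem 2 (Rates and optimal allocation; Anonymous, 2026, Theorem 3).** *There are $c,c'>0$, depending only on $n$, $L$, $\delta_0$ and the list of slopes, such that the following hold for $N\ge1$.*

*(i) Every passive learner has $\sup_{\mathcal F}\mathbb E\,\mathcal L(\hat\pi)\ge cN^{-2/n}$.*

*(ii) Let $0<\varepsilon_i<2\delta_0$. Suppose that cubes of side $\varepsilon_i/(L\sqrt d)$ tile $D_i$, or that $D_i$ is arbitrary and $\varepsilon_i$ is sufficiently small. Then bisection attains $\|e_i\|_\infty\le\varepsilon_i$ within the budget*

$$N_i=|D_i|\Big(\frac{L\sqrt d}{\varepsilon_i}\Big)^{d}k_i,\qquad k_i=\lceil\log_2(2\delta_0/\varepsilon_i)\rceil,$$

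*and under (A4)*

$$\mathcal L(\hat\pi)\le\sum_ic_iN_i^{-s},\qquad c_i=\tfrac12g_i^+(L\sqrt d)^2k_i^s|D_i|^{1+s}.$$

*(iii) For $k_i\equiv k$, the unique minimiser of this bound subject to $\sum_iN_i=N$ is*

$$N_i^\star=N\,\frac{|D_i|(g_i^+)^{1/(1+s)}}{|\Sigma|_g},\qquad|\Sigma|_g=\sum_i|D_i|(g_i^+)^{1/(1+s)}.$$

*The minimum is $\mathcal L^\star(N)=\tfrac12(L\sqrt d)^2k^s|\Sigma|_g^{1+s}N^{-s}$, and the density $N_i^\star/|D_i|$ is proportional to $(g_i^+)^{(n-1)/(n+1)}$.*

*(iv) Every active learner with the expert (A3) has $\sup_{\mathcal F}\mathbb E\,\mathcal L(\hat\pi)\ge c'N^{-2/(n-1)}$. Thus (iii) is rate-optimal up to its logarithmic factor $k^s$.*

The tiling in (ii) is implicit in the original theorem, whose proof partitions $D_i$ into these cubes. Some such condition is necessary, since for fixed $\varepsilon_i$ and a small enough base the formula allows no query at all. The case of an arbitrary compact base is an addition, obtained by starting each bisection from a coarser estimate. The lower bounds vary only $f_1$ and the advantage near it. They therefore also hold for any prescribed state space and bases that leave one surface room to move, with constants depending on $\ell$.

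Part (i) concerns labels, and the distinction matters. If $g_i^-=g_i^+$, a single row in the bracket reveals $f_i(z)$ exactly. Any slack between the slopes removes this advantage.

**Corollary 3 (Uniform states with rows).** *If $g_i^-<g_i^+$ for some $i$, then (i) holds, with a smaller constant, also for learners that receive the advantage rows.*

## 4 Related Work

**Boundary fragments.** The minimax theory of these classes goes back to Korostelev & Tsybakov (1993). Willett et al. (2005) and Castro & Nowak (2008) treat adaptive sampling with noisy observations. Their route to a lower bound selects a well-separated family of perturbed boundaries, bounds Kullback–Leibler divergences between the observation laws and applies a testing inequality for many hypotheses. We keep the perturbation by bumps and omit these three steps. With an exact expert, two runs that never query a state where the instances differ are identical, whether the answers are labels or real-valued rows.

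**Noiseless classification.** Petersen & Voigtlaender (2021) obtain passive lower bounds from metric entropy through a reduction to density estimation. García & Petersen (2025) work under margin conditions, project the estimator onto a hypercube of perturbations and apply Assouad's lemma. Both concern independent samples and misclassification error. Lemma 1 is a zero-noise form of the argument of Assouad (1983). It charges the loss pointwise, so it needs no projection, and it covers adaptive queries in the same step.

**Information-based complexity.** The closest precedent for (iv) is the technique of Bakhvalov (1959), which Krieg & Ullrich (2026) present for the approximation of Lipschitz functions. There, $N$ function values reveal at most $N$ random signs. The first line of (1) is that observation. The second line makes the same argument yield the passive rate.

**Bisection and allocation.** The tiled case of (ii) is the argument of Anonymous (2026), who credits it to Willett et al. (2005). Describing a Lipschitz function by a bounded number of bits per cell, as we do for arbitrary bases, is the idea behind the entropy bounds of Kolmogorov & Tikhomirov (1959). The optimisation in (iii) is the allocation problem of Neyman (1934).

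## 5 Conclusion

Both lower bounds on the switching set follow from counting the bumps that a learner fails to detect. Together with bisection and a tangent line, this proves the whole theorem from first principles. *Limitations.* As in the original result, the lower bounds hold over the class defined by (A1) and (A2). We do not claim that the hard instances arise from control systems. The upper bound concerns an idealised learner that knows the bases and brackets, and it says nothing about the practical neural sampler.

## A PROOFS

**Proof of Lemma 1.** Fix the learner's randomness, including the sampled states in the passive case. Suppose that the run on $\omega$ never queries $S_j$, and let $\omega'$ be $\omega$ with sign $j$ flipped. The run on $\omega'$ is the same, by induction: equal past answers give the same next query, which lies outside $S_j$ and so receives the same answer. The sign vectors whose runs miss $S_j$ therefore split into pairs $\{\omega,\omega'\}$ with a common output $\hat\pi$.

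Let $\frac12Q_j$ be the concentric cube of half the side, on which $|\varphi_\omega|\ge h/2$, and let

$$B_j=\{(z,y): z\in\tfrac12Q_j,\ |t|\le h/4\}.$$

This set lies in the tubes of both instances of a pair. One of the two surfaces passes at least $h/4$ above it and the other at least $h/4$ below it. At every point of $B_j$, the input chosen by $\hat\pi$ is thus wrong in at least one of the two instances, where it costs at least $gh/4$. The two losses on $B_j$ add up to at least

$$w=\frac{gh}4\cdot\frac h2\Big(\frac{\ell}{2p}\Big)^d .$$

Averaging over the signs and the learner's randomness, the expected loss on $B_j$ is at least $\frac w2\,\mathbb P(S_j\text{ is missed})$. The sets $B_j$ are disjoint, so

$$\mathbb E\,\mathcal L(\hat\pi)\ge\frac w2\,(p^d-\mathbb EH)\ge\frac{wp^d}4=c_0\,p^{-2}.\qquad\square$$

**Proof of Theorem 2.** The supremum over $\mathcal F$ is at least the average over $\omega$. For the lower bounds it therefore suffices to choose $p$ in Lemma 1.

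(i). For labels, the sets $S_j$ together fill the fraction $h/(\delta_0+L\ell)\le1/(4p)$ of $W\subset\mathcal X$. Hence $\mathbb EH\le N/(4p)$. Take $p=\lceil N^{1/n}\rceil\le2N^{1/n}$. Then $\mathbb EH\le p^d/4$, and the lemma gives (i) with $c=c_0/4$.

(iv). The sets $S_j$ are disjoint, so $H\le N$. Take $p=\lceil2N^{1/d}\rceil\le3N^{1/d}$. Then $H\le p^d/2$, and the lemma gives the bound with $c'=c_0/9$. The budget formula in (ii) implies $k=O(\log N)$, so $\mathcal L^\star(N)$ matches this rate up to a logarithmic factor.

(ii), *tiled base.* There are $|D_i|(L\sqrt d/\varepsilon_i)^d$ cubes. At each centre, bisect the bracket $k_i$ times, keeping the upper half after the label $a_i$ and the lower half after $b_i$. The remaining interval contains the surface and has length at most $2\delta_02^{-k_i}\le\varepsilon_i$. Use its midpoint as $\hat f_i$ on the cube. Every point of the cube is within $\varepsilon_i/(2L)$ of the centre, so $|e_i|\le\varepsilon_i/2+\varepsilon_i/2$.

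(ii), *arbitrary base.* Put $\rho_r=2^{1-r}\delta_0$ for $r\ge0$, and take nested dyadic grids whose level-$r$ cubes have diameter $\rho_r/L$. Choose a point of $D_i$ in each cube that meets $D_i$. We confine $f_i$ at every level-$r$ point to an interval of length at most $\rho_r$. At level zero the bracket does this. At a level-$(r+1)$ point, widen the interval of the parent cube by $\rho_r$ on both sides and intersect it with the bracket. The result contains $f_i$ by the Lipschitz bound, and three bisections reduce its length to at most $3\rho_r/8\le\rho_{r+1}$.

Stop at the first level $J$ with $\rho_J\le\varepsilon_i/2$ and use the midpoints as $\hat f_i$, so that $|e_i|\le3\rho_J/2\le\varepsilon_i$. Since $D_i$ is bounded, level $r$ has $O(2^{rd})$ points, and the number of queries is $O(2^{Jd})=O(\varepsilon_i^{-d})$. This is at most $N_i$ for small $\varepsilon_i$, because $|D_i|>0$ and $k_i\to\infty$.

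(ii), *loss.* By (A4), errors occur only inside the tubes, between $f_i$ and $\hat f_i$. By (A2),

$$\mathcal L(\hat\pi)\le\sum_i|D_i|\int_0^{\varepsilon_i}g_i^+v\,dv=\tfrac12\sum_ig_i^+|D_i|\,\varepsilon_i^2 .$$

Substituting $\varepsilon_i=L\sqrt d\,(k_i|D_i|/N_i)^{1/d}$ gives $\sum_ic_iN_i^{-s}$.

(iii). Put $\theta_i=N_i^\star/N$ and $\tau_i=N_i/N_i^\star$, so that $\sum_i\theta_i=\sum_i\theta_i\tau_i=1$. The strictly convex function $\tau^{-s}$ lies above its tangent at $1$. Hence

$$\sum_ic_iN_i^{-s}=\mathcal L^\star(N)\sum_i\theta_i\tau_i^{-s}\ \ge\ \mathcal L^\star(N)\sum_i\theta_i\big(1-s(\tau_i-1)\big)=\mathcal L^\star(N),$$

with equality exactly when every $\tau_i=1$. Finally, $1/(1+s)=(n-1)/(n+1)$. $\square$

**Proof of Corollary 3.** Number the surfaces so that $g=g_1^-<g_1^+$. In the hard instances, replace the advantage $g|t-\varphi_\omega|$ by

$$\min\{g_1^+|t-\varphi_\omega|,\ g(|t|+h)\}.$$

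This lies between $g|t-\varphi_\omega|$ and $g_1^+|t-\varphi_\omega|$, so (A2) and the cost bound in Lemma 1 still hold. Let $\kappa=(g_1^++g)/(g_1^+-g)$. For $|t|>\kappa h$ we have $g_1^+(|t|-h)\ge g(|t|+h)$, so neither the label nor the row depends on $\omega$. The proof of Lemma 1 thus applies with $S_j=\{x\in W:z\in Q_j,\ |t|\le\kappa h\}$. Now $\mathbb EH\le\kappa N/(4p)$, and $p=\lceil(\kappa N)^{1/n}\rceil$ gives the lower bound $\frac14c_0(\kappa N)^{-2/n}$. $\square$
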